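# A Short Proof of Hoeffding, Bennett and Bernstein Inequalities for Alpha-Mixing Input Sequences

Claude

*Autonomous unpublished manuscript*

***Abstract*— Let $f$ be a bounded measurable function observed along a stationary process. Vidyasagar extended the inequalities of Hoeffding, Bennett and Bernstein to the empirical means of $f$, with a remainder proportional to the alpha-mixing coefficient, and deduced convergence in probability at any rate of mixing. This note gives a short proof of his theorem, directly from the definition of the coefficient. The idea is to replace $e^x$ in Markov's inequality by $(1+x)_+$. No covariance inequality, coupling theorem or diagonal construction is invoked. The leading terms are unchanged, while the exponential factor in each remainder is replaced by its logarithm. An application to PAC learning is included.**

## I. Introduction

Let $\{\mathcal X_i\}_{i\in\mathbb Z}$ be a stationary process in a measurable space $X$, with law $P$ and one-dimensional marginal $P_0$. Let $f:X\to[-F,F]$ be measurable, with mean zero and variance at most $\sigma^2$ under $P_0$, where $F,\sigma>0$. For $\epsilon>0$, write

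$$\hat E_m:=\frac1m\sum_{i=1}^m f(\mathcal X_i),$$

$$q_u(m,\epsilon):=P\{\hat E_m>\epsilon\},\qquad q_l(m,\epsilon):=P\{\hat E_m<-\epsilon\},\qquad q:=q_u+q_l .$$

For independent samples, the inequalities of Hoeffding, Bennett and Bernstein bound $q_u$ and $q_l$ by $e^{-mR}$, with the respective rates

$$R_{\rm Hoeffding}:=\frac{\epsilon^2}{2F^2},\qquad R_{\rm Bennett}:=\frac{\epsilon^2}{2\sigma^2}B(\lambda),\qquad R_{\rm Bernstein}:=\frac{\epsilon^2}{2(\sigma^2+\epsilon F/3)}.$$

Here

$$\lambda:=\frac{\epsilon F}{\sigma^2},\qquad B(\lambda):=2\,\frac{(1+\lambda)\ln(1+\lambda)-\lambda}{\lambda^2}.$$

Vidyasagar [14, Theorem 2] treated a general stationary process with mixing coefficients $\alpha(k)$. For $1\le k\le m$ and $l=\lfloor m/k\rfloor$, he showed that

$$q_u,\ q_l\ \le\ e^{-lR}+4\alpha(k)\,l\,e^{z},\tag{1}$$

where $z=l\epsilon/F$ for the Hoeffding rate and $z=l\ln(1+\lambda)$ for the other two. (A misprint in his statement is discussed after the proof in Section III.) He concluded that $q(m,\epsilon)\to0$ whenever $\alpha(k)\to0$.

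His proof, like that of Modha and Masry [10], splits the sample into residue classes and applies Ibragimov's covariance inequality [7] to products of exponentials. The same argument appears more recently in [4]. A second line of work couples the sample to independent variables; see Bosq [3, Theorem 1.3], Rio [12, Theorem 6.1], and Lampert, Ralaivola and Zimin [9]. These results avoid the factor $e^z$, but they rest on coupling theorems and give up part of the exponent $lR$.

In this note, (1) is proved from first principles, with the smaller remainder $2\alpha(k)z$. The function $(1+x)_+$, where $y_+:=\max(y,0)$, is convex and lies between the indicator of $\{x>0\}$ and $e^x$. Its expectation at a sum of two variables is a single integral of probabilities, to which the definition of $\alpha(k)$ applies directly.

The individual devices are known. Positive parts replace exponentials in Bentkus's work on martingales [2]. The integral formula is familiar from the theory of stop-loss premiums [5], and treating one summand at a time is Lindeberg's method. Averaging over subsamples by convexity is due to Hoeffding [6, Section 5], and was developed for overlapping covers by Janson [8]. The contribution here is their combination, which I have not found in the literature.

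## II. Alpha-Mixing Stochastic Processes

This section recalls the mixing coefficient and proves the only fact about it that is needed.

For $k\ge1$, the **alpha-mixing coefficient** is

$$\alpha(k):=\sup|P(A\cap A')-P(A)P(A')|,$$

where $A$ ranges over the events determined by $(\mathcal X_i)_{i\le0}$ and $A'$ over those determined by $(\mathcal X_i)_{i\ge k}$. By stationarity, the origin of time may be placed anywhere. The process is **$\alpha$-mixing** if $\alpha(k)\to0$.

**Lemma 1:** Let $g:X\to[a,b]$ be measurable, and put $M:=E\,e^{g(\mathcal X_0)}$. Let $i_1<\dots<i_n$ be integers at least $k$ apart, and put $S_n:=g(\mathcal X_{i_1})+\dots+g(\mathcal X_{i_n})$. Then, for every real $c$,

$$E(1+c+S_n)_+\le e^cM^n+n(b-a)\alpha(k).$$

**Proof:** We use induction on $n$. The case $n=0$ is $(1+c)_+\le e^c$. For $n\ge1$, put $U:=1+c+S_{n-1}$ and $V:=g(\mathcal X_{i_n})$. Since $(u+v)_+$ is the length of the set $\{s:-u<s<v\}$, Tonelli's theorem gives the two equalities in

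$$\begin{aligned}
E(U+V)_+&=\int_{\mathbb R}P\{U>-s,\ V>s\}\,ds\\
&\le\int_{\mathbb R}P\{U>-s\}\,P\{V>s\}\,ds+(b-a)\alpha(k)\\
&=\int_X E\,(U+g(x))_+\,P_0(dx)+(b-a)\alpha(k).
\end{aligned}$$

For the inequality, the two integrands differ by at most $\alpha(k)$ by definition, and they agree for $s\notin[a,b]$, where $\{V>s\}$ is certain or impossible. The induction hypothesis, with $c+g(x)$ in place of $c$, bounds the last integrand by $e^{c+g(x)}M^{n-1}+(n-1)(b-a)\alpha(k)$. Integrating over $x$ completes the proof. ■

## III. Main Results

The following theorem contains (1), because $l=\lfloor m/k\rfloor$ is an admissible choice and $2z\le4le^z$.

**Theorem 1:** Let the process and the function $f$ be as in Section I, and let $m,k,l$ be positive integers with $kl\le m$. Then the following bounds hold.

**Hoeffding-type:**

$$q_u(m,\epsilon),\ q_l(m,\epsilon)\le\exp\left[-\frac{l\epsilon^2}{2F^2}\right]+2\alpha(k)\,\frac{l\epsilon}{F}.\tag{2}$$

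**Bennett-type:**

$$q_u(m,\epsilon),\ q_l(m,\epsilon)\le\exp\left[-\frac{l\epsilon^2}{2\sigma^2}B(\lambda)\right]+2\alpha(k)\,l\ln(1+\lambda).\tag{3}$$

**Bernstein-type:**

$$q_u(m,\epsilon),\ q_l(m,\epsilon)\le\exp\left[-\frac{l\epsilon^2}{2(\sigma^2+\epsilon F/3)}\right]+2\alpha(k)\,l\ln(1+\lambda).\tag{4}$$

In each case, $q(m,\epsilon)$ is at most twice the right side. If the process is $\alpha$-mixing, then $q(m,\epsilon)\to0$ as $m\to\infty$.

**Proof:** It suffices to treat $q_u$, since $f$ may be replaced by $-f$.

**Step 1: A general bound.** Place $1,\dots,m$ around a circle. For $1\le j\le m$, let $T_j$ be the sum of $f(\mathcal X_i)$ over the $l$ indices

$$i=j,\ j+k,\ \dots,\ j+(l-1)k\pmod m .$$

Since $kl\le m$, these indices are at least $k$ apart on the circle, and hence also as integers in $\{1,\dots,m\}$. Every index occurs in exactly $l$ of the sums, so $l\hat E_m$ is the average of $T_1,\dots,T_m$. For $t>0$, convexity therefore gives

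$$\mathbf 1\{\hat E_m>\epsilon\}\le(1-tl\epsilon+tl\hat E_m)_+\le\frac1m\sum_{j=1}^m(1-tl\epsilon+tT_j)_+ .$$

Take expectations, and apply Lemma 1 to each term with $g=tf$, $c=-tl\epsilon$ and the indices in increasing order. With $M(t):=E\,e^{tf(\mathcal X_0)}$, the result is

$$q_u(m,\epsilon)\le\big[e^{-t\epsilon}M(t)\big]^l+twl\,\alpha(k),\tag{5}$$

where $w$ is the length of any interval containing the values of $f$. Here we take $w=2F$.

**Step 2: The choice of $t$.** These are the classical computations for a single random variable, included for completeness.

*Hoeffding-type:* For $|y|\le F$, convexity gives $e^{ty}\le\cosh(tF)+(y/F)\sinh(tF)$. Hence $M(t)\le\cosh(tF)\le e^{t^2F^2/2}$. Taking $t=\epsilon/F^2$ in (5) gives (2).

*Bennett-type:* Since $Ef=0$ and $Ef^j\le\sigma^2F^{j-2}$ for $j\ge2$, the exponential series gives

$$\ln M(t)\le M(t)-1\le\frac{\sigma^2}{F^2}\big(e^{tF}-1-tF\big).$$

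At $t=F^{-1}\ln(1+\lambda)$, this yields

$$\ln M(t)-t\epsilon\le\frac{\sigma^2}{F^2}\big[\lambda-(1+\lambda)\ln(1+\lambda)\big]=-\frac{\epsilon^2}{2\sigma^2}B(\lambda),$$

so (5) gives (3).

*Bernstein-type:* The density $2(1-u)$ on $[0,1]$ has mean $1/3$. As in [11], Jensen's inequality shows that

$$B(\lambda)=\int_0^1\frac{2(1-u)}{1+\lambda u}\,du\ge\frac1{1+\lambda/3}.$$

Thus (3) implies (4).

**Step 3: Convergence.** Suppose the process is $\alpha$-mixing. Fix $l$, and for $m\ge l$ take $k=\lfloor m/l\rfloor$ in (2). Then $\alpha(k)\to0$ as $m\to\infty$, so

$$\limsup_{m\to\infty}q_u(m,\epsilon)\le e^{-l\epsilon^2/2F^2}.$$

Now let $l\to\infty$. ■

**Remarks:** 1) For independent samples, $\alpha(1)=0$, and the choice $k=1$, $l=m$ returns the three classical inequalities.

2) In the Bennett and Bernstein remainders, the statement of [14, Theorem 2] prints $\rho^l$, with $\rho:=(1+\epsilon F)/\sigma^2$. The proof there derives $(1+\epsilon F/\sigma^2)^l$, which is the form quoted in (1). If $\rho\ge1$, the printed form also follows from Theorem 1, since $\ln(1+\lambda)\le\lambda\le\rho\le\rho^l$.

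If $\rho<1$, the printed form can be false. Take the stationary Markov chain on $\{-2,2\}$ that changes state with probability $0.05$, and let $f(x)=x$, $F=\sigma=2$, $\epsilon=1$ and $k=1$. Then $q_u\ge\frac12(0.95)^{m-1}$. Both printed bounds are at most $e^{-3m/28}+4m(3/4)^m$, which is smaller for large $m$ because $e^{-3/28}<0.9$.

## IV. An Application to PAC Learning

This section carries the smaller remainder over to the learning problem considered in [14].

### A. The Learning Problem

Let $\mathcal F$ be a family of measurable functions from $X$ to $[0,1]$, and put $d(f,g):=\int|f-g|\,dP_0$. A learner who knows $P$ observes $(\mathcal X_i,f(\mathcal X_i))$, $1\le i\le m$, for an unknown $f\in\mathcal F$, and outputs a hypothesis $h_m$. Its learning rate is

$$r(m,\epsilon):=\sup_{f\in\mathcal F}P\{d(f,h_m)>\epsilon\}.$$

The learner is **probably approximately correct (PAC) to accuracy $\epsilon$** if $r(m,\epsilon)\to0$ as $m\to\infty$.

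### B. Known Results for Independent Samples

Suppose every member of $\mathcal F$ is within distance $\epsilon/2$ of one of $g_1,\dots,g_N\in\mathcal F$. The minimal empirical risk algorithm outputs the first $g_i$ that minimizes

$$\hat J_i:=\frac1m\sum_{j=1}^m|f(\mathcal X_j)-g_i(\mathcal X_j)|.$$

For independent samples it achieves $r(m,\epsilon)\le Ne^{-m\epsilon^2/8}$. See [13, Chapter 6], and [1] for binary-valued functions.

### C. Learning with Alpha-Mixing Input Sequences

**Theorem 2:** For a stationary input process and $kl\le m$, the same algorithm satisfies

$$r(m,\epsilon)\le N\big[e^{-l\epsilon^2/8}+\epsilon l\,\alpha(k)\big].$$

In particular, it is PAC to accuracy $\epsilon$ if the process is $\alpha$-mixing.

**Proof:** Fix $f$, and choose $p$ with $d(f,g_p)\le\epsilon/2$. If $d(f,h_m)>\epsilon$, then either $\hat J_p>3\epsilon/4$, or $\hat J_i\le3\epsilon/4$ for some $i$ with $d(f,g_i)>\epsilon$. These are at most $N$ events. Each forces the empirical mean of a $[0,1]$-valued function to deviate from its expectation by more than $\epsilon/4$ in a specified direction.

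Hoeffding's lemma [6] states that $Ee^{tY}\le e^{t^2/8}$ if $Y$ has mean zero and takes values in an interval of length one. Thus (5), with deviation $\epsilon/4$, $w=1$ and $t=\epsilon$, bounds the probability of each event by $e^{-l\epsilon^2/8}+\epsilon l\alpha(k)$. Summing gives the estimate, and convergence follows as in Step 3. ■

The exponent displayed in [14, Theorem 4] is $2l\epsilon^2$. The argument there also concerns deviations of size $\epsilon/4$, and so supports the exponent $l\epsilon^2/8$ given here.

## V. Discussion and Conclusions

The main theorem of [14] has been obtained from one induction, one use of convexity, and the classical estimates for a single variable. Three parts of the original proof are no longer needed:

- Ibragimov's inequality, quoted there without proof, and its extension to products are both replaced by Lemma 1, which is proved from the definition.
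- The residue classes of two different sizes required weights and a comparison of sizes in each moment estimate. The cyclic sums all have exactly $l$ terms.
- The lemma constructing a sequence of gaps $k_m$ is replaced by holding $l$ fixed.

The remainder improves because $(1+x)_+$ has slope at most one. The cost of treating a summand as independent of its predecessors therefore depends only on its own range, whereas with $e^x$ it is multiplied by the largest possible value of the preceding product. No optimality is claimed. For instance, the remainder in [12, Theorem 6.1] is of order $\alpha(k)F/\epsilon$, which is smaller than that in (2) when $l\epsilon^2/F^2$ is large, although it accompanies a leading term with weaker constants.
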